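\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pE}{\widetilde{E}}

\begin{document}

\begin{center}
{\Large\bf On the characterization of $F$-norms\\[2pt] by their low-dimensional sections}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf MSC2020 subject classification:} 60E10, 60G09, 60G70, 62H05, 46B07.

\begin{abstract}
\noindent
An $F$-norm is a norm on $\R^{d+1}$ of the form $E\max(|x_0|,|x_1|X_1,\dots,|x_d|X_d)$. Falk and Stupfler described these norms simply for $d=1$ and left open whether a simple description exists in arbitrary dimension. The natural candidates are the alternating inequalities up to an order $k$, together with a normalization. Up to a shift of $k$ by one, they say that every section spanned by the first basis vector and $k$ disjoint blocks is an $F$-norm.
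\vskip1ex\noindent
We determine how large $k$ must be for this test to identify $F$-norms up to a factor independent of $d$. In general it is necessary and sufficient that $k$ be at least proportional to $d$. For exchangeable norms it is necessary and sufficient that $k$ be at least proportional to $\log d$.
\vskip1ex\noindent
Below these thresholds the loss is polynomial. For $2\le k\le d$ the worst factor lies, up to logarithms, between $(d/k)^{1/5}$ and $(d/k)^{1/3}$. For exchangeable norms and $2\le k\le\log_2d$ it lies, up to logarithms of $r=(\log_2d)/k$, between $r^{1/5}$ and $r$.
\end{abstract}

\section{Introduction}

A random vector (rv) $X$ in $\R^d$ with nonnegative, nonzero and integrable components generates the norm
\[
\norm{x}_F=E\max(|x_0|,|x_1|X_1,\dots,|x_d|X_d),\qquad x\in\R^{d+1}.
\]
Falk and Stupfler (2018) called it an \emph{$F$-norm} and showed that it can play the part of a characteristic function: it determines the distribution function (df) $F$ of $X$, and it comes with an inversion formula and a continuity theorem. They also looked for the counterpart of Bochner's theorem. They found an elementary criterion for $d=1$, and pointed to a simple characterization in arbitrary dimension as a difficult problem.

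An exact characterization is available through the $D$-norms of multivariate extreme value theory (Falk, 2019), which Molchanov (2008) and Ressel (2013) described by alternating inequalities. These inequalities run up to an order equal to the dimension and have exponentially many terms. One would like to stop at a low order, or equivalently to examine low-dimensional sections only. A section stands for a few weighted maxima of the components of $X$. The question is thus whether a norm which assigns a genuine joint distribution to every small family of such maxima is at least close to an $F$-norm. This paper determines how many maxima have to be examined together.

The closest earlier results we know of concern set functions and order two. Devanur et al.\ (2013), building on Goemans et al.\ (2009), Balcan and Harvey (2011) and Badanidiyuru et al.\ (2012), observed that the worst distance from a monotone submodular function on $d$ points to a coverage function lies between $d^{1/3}/\log^2d$ and $d^{1/2}\log d$, up to constants. For embeddings of metric spaces, the corresponding local-to-global question was studied by Charikar et al.\ (2010).

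In Section~\ref{concept} we define $F$-norms of order $k$, relate them to sections, and state the main results. Order $k$ guarantees a bounded distance to an $F$-norm if and only if $k$ is at least proportional to $d$. If the norm is invariant under permutations of $x_1,\dots,x_d$, the threshold drops to $\log d$.

In Section~\ref{lower} we construct norms of order $k$ whose distance to every $F$-norm is at least $(d/k)^{1/5}$, up to logarithms. We start from the pseudo-expectations of Grigoriev (2001) and Schoenebeck (2008), used with codes over a large alphabet as in Bhaskara et al.\ (2012). Related integrality gaps, such as that of Chlamt\'a\v{c} et al.\ (2017), concern a prescribed small family of sets. A norm has to satisfy its inequalities at \emph{all} vectors, and this is the main difficulty. We overcome it with a multiply monotone polynomial of low degree, in the spirit of Linial and Nisan (1990).

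In Section~\ref{upper} we show that the distance never exceeds $(d/k)^{1/3}$, up to logarithms of $d$. The decomposition by degrees and the localization to sampled sets are inspired by the algorithm of Chlamt\'a\v{c} et al.\ (2023) for Red-Blue Set Cover. Exchangeable norms are treated in Section~\ref{exch}. Both thresholds are sharp up to constants, but we do not determine the exact exponents below them.

\section{The concept of $F$-norms of finite order}\label{concept}

\subsection{Definition and main results}

All norms are assumed to be radially symmetric, that is, to depend only on the absolute values of the coordinates. They are then monotone. We write $[m]=\{1,\dots,m\}$, $\vee$ for the componentwise maximum, and $c,C$ for positive absolute constants. A \emph{$D$-norm} is any norm $E\max_i|x_i|Z_i$ with $Z$ nonnegative and integrable; we do not require unit means. Functions of this form are stable under sums and positive multiples.

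A function $\ell$ on $[0,\infty)^m$ is \emph{$k$-alternating} if
\begin{equation}\label{alt}
\sum_{J\subset[l]}(-1)^{|J|+1}\,\ell\Big(x^{(0)}\vee\bigvee_{j\in J}x^{(j)}\Big)\ge0
\qquad(1\le l\le k,\ \ x^{(0)},\dots,x^{(l)}\ge0).
\end{equation}
We use the following result of Ressel (2013); see also Molchanov (2008).
\begin{itemize}
\item[(R)] If $\ell\ge0$ is continuous, positively homogeneous and $m$-alternating on $[0,\infty)^m$, then
$\ell(u)=E\max_ju_jZ_j=\Lambda\{y:\max_ju_jy_j>1\}$
for a nonnegative integrable rv $Z$. Here $\Lambda$ is the image of $dt\,dP$ under $(t,Z)\mapsto Z/t$, $t>0$. This \emph{exponent measure} on $[0,\infty)^m\setminus\{0\}$ is determined by $\ell$.
\end{itemize}

A norm on $\R^{d+1}$ is an \emph{$F$-norm of order $k$} if it is $k$-alternating and
\begin{equation}\label{normal}
\norm{(t,1,\dots,1)}-t\to0\quad\text{as }t\to\infty.
\end{equation}
A \emph{section with $m$ blocks} is a norm $(x_0,u)\mapsto\Vert(x_0,\sum_{j\le m}u_jv_j)\Vert$ on $\R^{m+1}$, where the $v_j\in[0,\infty)^d$ are nonzero and have disjoint supports. For an $F$-norm, this section is generated by the weighted maxima $\max_iv_{ji}X_i$.

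\begin{prop}\label{exact}
\begin{itemize}
\item[(i)] An $F$-norm has every order. An $F$-norm of order $d+1$ on $\R^{d+1}$ is an $F$-norm.
\item[(ii)] For an $F$-norm of order $k+1$, all sections with at most $k$ blocks are $F$-norms. If all sections of a norm with at most $k+1$ blocks are $F$-norms, then it is an $F$-norm of order $k$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Let $M(x)=\max(x_0,x_1X_1,\dots,x_dX_d)$. For an $F$-norm the sum in \eqref{alt} equals $\int_0^\infty P(M(x^{(0)})\le t<\min_{j\ge1}M(x^{(j)}))\,dt$, and \eqref{normal} holds by dominated convergence. Conversely, (R) provides a generator $(Z_0,\dots,Z_d)$. Condition \eqref{normal} gives $EZ_0=1$, and then $E(\max_{i\ge1}Z_i-tZ_0)_+\to0$. Hence $Z=0$ almost surely on $\{Z_0=0\}$. Take $X_i=Z_i/Z_0$ under the probability $Z_0\,dP$.

(ii) Sections inherit \eqref{alt} and \eqref{normal}, so the first claim follows from (i). For the second, put $\nabla_y\ell(x)=\ell(x)-\ell(x\vee y)$. The sum in \eqref{alt} is $-\nabla_{x^{(1)}}\cdots\nabla_{x^{(l)}}\ell(x^{(0)})$, and
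$\nabla_{y\vee y'}\ell(x)=\nabla_y\ell(x)+\nabla_{y'}\ell(x\vee y)$.
It therefore suffices to check \eqref{alt} when $x^{(1)},\dots,x^{(l)}$ are multiples of basis vectors. All points involved then lie in a section with at most $k+1$ blocks. Condition \eqref{normal} concerns a section with one block.
\end{proof}

The \emph{distortion} of a norm is the infimum of $b/a$ over all $a,b>0$ and all $F$-norms with $a\norm\cdot_F\le\norm\cdot\le b\norm\cdot_F$. Let $\rho_k(d)$ be the supremum of the distortions of the $F$-norms of order $k$ on $\R^{d+1}$. Let $\rho_k^{\rm ex}(d)$ be the same supremum over \emph{exchangeable} norms, those invariant under permutations of $x_1,\dots,x_d$.

\begin{theorem}\label{main}
Let $2\le k\le d$ and $r=d/k$. Then
\[
c\,\frac{r^{1/5}}{\log^3(2r)}\le\rho_k(d)\le C\min\big(r,\ r^{1/3}\log^4d\big).
\]
\end{theorem}

\begin{theorem}\label{mainex}
Let $2\le k\le\log_2d$ and $r=(\log_2d)/k$. Then
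\[
c\,\frac{r^{1/5}}{\log^4(2r)}\le\rho^{\rm ex}_k(d)\le Cr.
\]
\end{theorem}

Both quantities are nonincreasing in $k$, so the two thresholds follow at once.

\begin{cor}
Let $k=k(d)\ge2$. Then $\rho_k(d)$ is bounded as $d\to\infty$ if and only if $\liminf k/d>0$, and $\rho^{\rm ex}_k(d)$ is bounded if and only if $\liminf k/\log d>0$.
\end{cor}

By Proposition~\ref{exact}(ii), the same thresholds apply to sections. For instance, for each $K$ there is an $\varepsilon>0$ such that, for all large $d$, some norm has distortion greater than $K$ although all its sections with at most $\varepsilon d$ blocks are exactly $F$-norms.

For upper bounds the coordinate $x_0$ can be ignored.

\begin{lemma}\label{drop}
Let $\norm\cdot$ satisfy \eqref{normal} and put $N=\norm{(0,\cdot)}$. If $N'\le N\le KN'$ for a $D$-norm $N'$, then $\norm\cdot$ has distortion at most $4K$.
\end{lemma}

\begin{proof}
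Let $F$ be the df of a generator of $N'$. Then $\norm\cdot_F\le|x_0|+N'\le2\norm\cdot$ and $\norm\cdot\le|x_0|+N\le2K\norm\cdot_F$.
\end{proof}

This already gives $\rho_k(d)\le4\lceil d/k\rceil$. Indeed, split $[d]$ into $\lceil d/k\rceil$ groups of at most $k$ coordinates. By (R) the restriction of $N$ to each group is a $D$-norm, and the sum of these restrictions lies between $N$ and $\lceil d/k\rceil N$.

\subsection{$F$-norms and set functions}

Let $V$ be a finite ordered set. We say that $T$ \emph{hits} $S$ if $T\cap S\ne\emptyset$, and \emph{misses} $S$ otherwise. By M\"obius inversion, every set function with $f(\emptyset)=0$ can be written $f(S)=\sigma(T\text{ hits }S)$ for a unique signed measure $\sigma$ on the nonempty sets $T\subset V$. If $\sigma\ge0$, then $f$ is a \emph{coverage function}. For $l\ge1$,
\[
\sum_{J\subset[l]}(-1)^{|J|+1}f\Big(S_0\cup\bigcup_{j\in J}S_j\Big)
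=\sigma(T\text{ misses }S_0\text{ and hits each of }S_1,\dots,S_l).
\]
We call $f$ \emph{$k$-alternating} if this is nonnegative for $1\le l\le k$. As above, it suffices to check singletons $S_1,\dots,S_l$. A $2$-alternating function is monotone and submodular, hence subadditive.

An event has \emph{order $k$} if it is a disjoint union of events of the displayed type with $0\le l\le k$. Orders add under intersection. If $f$ is $k$-alternating, then $\sigma$ is nonnegative on all events of order $k$.

\begin{exam}[Choquet norms]\label{choquet}
Let $k\ge2$, and let $f\le1$ be $k$-alternating on $[d]$ and positive on singletons. Put
\[
\norm{x}_f=|x_0|+\int_{|x_0|}^\infty f(\{i\ge1:|x_i|>t\})\,dt.
\]
Extend $f$ by the value $1$ on sets containing $0$. The extension is still $k$-alternating, since its signed measure has mass $\sigma(T)$ at $T\cup\{0\}$ and $1-f([d])$ at $\{0\}$. Its Choquet integral is $\norm\cdot_f$, which is therefore a norm (Lov\'asz, 1983). The inequalities \eqref{alt} hold level by level, so $\norm\cdot_f$ is an $F$-norm of order $k$. For $d=3$ and $f(S)=\min(1,|S|/2)$, it has order $2$ but not order $3$.
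\end{exam}

For a finite measure $\mu$ on the subsets of $V$, write $|\mu|$ for its mass, $\mu(f)=\int f\,d\mu$, $\mu[T]=\mu\{B:T\text{ hits }B\}$ and $\mu[e]=\mu[\{e\}]$. Write $\mu\preceq\nu$ if $\mu[T]\le\nu[T]$ for every $T$.

\begin{lemma}\label{dual}
\begin{itemize}
\item[(i)] Let $v_e\in[0,\infty)^d$ be nonzero for $e\in V$, and let $g(S)=\Vert(0,\bigvee_{e\in S}v_e)\Vert$. If $\mu\preceq\nu$ and $\nu(g)>0$, then $\norm\cdot$ has distortion at least $\mu(g)/\nu(g)$.
\item[(ii)] If $\mu(f)\le K\nu(f)$ whenever $\mu\preceq\nu$, then $f\le g\le Kf$ for some coverage function $g$.
\end{itemize}
\end{lemma}

\begin{proof}
For an $F$-norm, $g(S)=\int_0^\infty P(\{e:\max_iv_{ei}X_i>t\}\text{ hits }S)\,dt$, so that $\mu(g)\le\nu(g)$. This proves (i). Part (ii) is Farkas' lemma for the linear system $f\le g\le Kf$ in the nonnegative masses representing $g$.
\end{proof}

\section{Norms of high order and large distortion}\label{lower}

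Both lower bounds rest on the following result.

\begin{prop}\label{gap}
Let $k\ge2$ and let $q\ge19$ be prime. There are a set $V$ with $|V|\le Ckq^5\log^{15}q$, a $k$-alternating function $f\le1$ on $V$ which is positive on singletons, and probability measures $\mu,\nu$ such that
\[
\mu\preceq2\nu,\qquad\mu(f)\ge0.03,\qquad\nu(f)\le2/q,\qquad\int|A|\,d\nu(A)\le q^3.
\]
\end{prop}

We first describe $V$, $\mu$ and $\nu$. Put
\[
\Delta=\lceil2\log_2q\rceil+8\le q,\qquad L=k\Delta q^2,\qquad R=24k\Delta^3q,\qquad n=(100\Delta)^{12}qR,
\]
and fix distinct $\theta_1,\dots,\theta_\Delta\in\F_q$. We consider $n$ variables $z_v\in\F_q$ and $qn$ \emph{constraints}. For each constraint $a$ and each $j\in[\Delta]$, choose $v_{aj}\in[n]$, $\lambda_{aj}\in\F_q\setminus\{0\}$ and $s_{aj}\in\F_q$ independently and uniformly. A \emph{literal} is one of the $qn$ equations $z_v=y$.

Let $V=[qn]\times\F_q^2$. The point $(a,\alpha,\beta)\in V$ carries the literals
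\[
z_{v_{aj}}=\lambda_{aj}(\alpha+\beta\theta_j)+s_{aj},\qquad j\in[\Delta].
\]
Let $B_a=\{a\}\times\F_q^2$, and let $A_\ell$ be the set of points carrying the literal $\ell$. Let $\mu$ be the law of $B_a$ and $\nu$ the law of $A_\ell$, for uniform $a$ and $\ell$. Then $|V|=q^3n$ is as claimed, and $\int|A|\,d\nu\le\Delta q^2\le q^3$.

A \emph{check} is an array $w=(w_{aj})$ over $\F_q$ with $\sum_jw_{aj}=\sum_jw_{aj}\theta_j=0$ for every $a$. Define $\Gamma(w)\in\F_q^n$ and $b(w)\in\F_q$, both linear in $w$, by the identity
\[
\sum_{a,j}w_{aj}\lambda_{aj}^{-1}(z_{v_{aj}}-s_{aj})=\langle\Gamma(w),z\rangle-b(w).
\]
For vectors and arrays over $\F_q$, we let $|\cdot|$ be the number of nonzero entries.

\begin{lemma}\label{random}
With positive probability, $\mu\preceq2\nu$ and every check with $0<|w|\le R$ satisfies $|\Gamma(w)|>|w|/\Delta$.
\end{lemma}

\begin{proof}
Say that a set of literals covers $a$ if it contains all literals of some point of $B_a$. The literals of a fixed point are independent and uniform. A fixed set of $y=\delta qn$ literals therefore covers the constraints independently, each with probability at most $q^2\delta^\Delta$. For $\delta\le1/2$, the probability that some set of $y$ literals covers at least $y$ constraints is at most
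\[
\binom{qn}{y}^2(q^2\delta^\Delta)^y\le(\mathrm e^2q^2\delta^{\Delta-2})^y\le(\mathrm e^2/64)^y.
\]
The sum over $y\ge1$ is less than $0.14$. Outside this event, consider the literals carried by the points of a set $T$. Their proportion is $\nu[T]$, so either $\mu[T]\le\nu[T]$ or $\nu[T]>1/2$. Thus $\mu\preceq2\nu$.

Now let $1\le u\le R$, $x=qu/n\le(100\Delta)^{-12}$ and $\eta=1/\Delta$. A check has at least three nonzero entries in each constraint it involves. The number of checks with $|w|=u$ is thus at most
\[
\sum_{1\le i\le u/3}\binom{qn}{i}\binom{\Delta i}{u}q^{u-2i}
\le\frac u3\Big(\frac{3\mathrm e}{x}\Big)^{u/3}(\Delta q)^u\le(3\Delta q)^ux^{-u/3}.
\]
For a fixed such check, $\Gamma(w)$ is a sum of $u$ independent terms, each with a uniform position and a uniform nonzero coefficient. They occupy exactly $v$ positions with probability at most $\binom uv(x/q)^{u-v}$. If $|\Gamma(w)|\le\eta u$, then at most $\eta u$ positions are occupied once, so $v\le(1+\eta)u/2$. Moreover, at least $v-\eta u$ of the $v$ coordinates vanish. Given the positions, they vanish independently, each with probability at most $2/q$. Hence
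\[
P(|\Gamma(w)|\le\eta u)\le\sum_{v\le(1+\eta)u/2}\binom uv(x/q)^{u-v}4^vq^{\eta u-v}
\le\big(5q^{\eta-1}x^{(1-\eta)/2}\big)^u.
\]
As $q^\eta\le\sqrt2$ and $\eta\le1/6$, the product of the last two bounds is at most $(15\sqrt2\,\Delta x^{1/12})^u\le0.22^u$. The sum over $u$ is less than $0.3$.
\end{proof}

Fix an outcome as in Lemma~\ref{random}. Let $\chi$ be a nontrivial additive character of $\F_q$ and $\chi_\gamma(z)=\chi(\langle\gamma,z\rangle)$. The \emph{degree} of a function on $\F_q^n$ is the largest $|\gamma|$ in its Fourier expansion. Let $I_e(z)$ indicate that all literals of the point $e$ hold, and put
\[
X_S=\sum_{e\in S}I_e,\qquad\kappa(S)=\#\{a:S\text{ hits }B_a\}.
\]
Distinct points of $B_a$ exclude each other. Therefore $X_S$ is a sum of $\kappa(S)$ indicator functions, each of degree at most $\Delta$.

\begin{lemma}\label{pseudo}
There is a linear functional $\pE$ on the functions of degree at most $D=R/(3\Delta)$ with $\pE1=1$, $\pE X_{B_a}=1$ for all $a$, and the following property. If $I$ is an indicator of degree at most $k\Delta$, if $\kappa(S)\le L$, and if $p$ is a polynomial of degree at most $2k\Delta q$ which is nonnegative on $[0,L]$, then
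$\pE[I\,p(X_S)]\ge0$.
\end{lemma}

\begin{proof}
For $|\gamma|\le D$, put $\pE\chi_\gamma=\chi(b(w))$ if $\gamma=\Gamma(w)$ for a check with $|w|\le R$, and $\pE\chi_\gamma=0$ otherwise. By Lemma~\ref{random} such a check has $|w|\le R/3$. The same lemma, applied to a difference, shows that it is unique. The function $X_{B_a}$ is the average of $\chi(\langle\Gamma(w),z\rangle-b(w))$ over the checks supported on $a$. Hence $\pE X_{B_a}=1$.

On $\{|\gamma|\le D/2\}$, the relation $\pE\chi_{\gamma-\gamma'}\ne0$ is an equivalence, since the sum of two checks of size at most $R/3$ has size at most $R$. Within the class of $\gamma_0$, uniqueness gives $\pE\chi_{\gamma-\gamma'}=\pE\chi_{\gamma-\gamma_0}\overline{\pE\chi_{\gamma'-\gamma_0}}$. For $G=\sum c_\gamma\chi_\gamma$ of degree at most $D/2$, it follows that
\[
\pE|G|^2=\sum_{\text{classes}}\Big|\sum_{\gamma\sim\gamma_0}c_\gamma\,\pE\chi_{\gamma-\gamma_0}\Big|^2\ge0.
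\]
By the Markov--Luk\'acs theorem (Szeg\H{o}, 1975, Theorem 1.21.1), $p(x)$ is a sum of squares multiplied by $1$, $x$, $L-x$ or $x(L-x)$, each term having degree at most $\deg p$. Both $X_S$ and $L-X_S$ are sums of indicators of degree at most $\Delta$, and an indicator is its own square. So $I\,p(X_S)$ is a sum of squares of functions of degree at most $\Delta(k+2+2k\Delta q)\le4k\Delta^2q=D/2$.
\end{proof}

The event $\{X_S=0\}$ need not have low degree. We replace its indicator by the following polynomial in $X_S$.

\begin{lemma}\label{poly}
There is a polynomial $\phi$ of degree at most $2k\Delta q$ with $\phi(0)=1$, $\phi(1)\le0.97$, and $(-1)^j\phi^{(j)}\ge0$ on $[0,2L]$ for $0\le j\le k$.
\end{lemma}

\begin{proof}
Let $m$ be the least odd integer with $m\ge q\sqrt{2\Delta}$. Then $m\le\Delta q$ and $t_0:=2L/m^2\le k$. The formula $p(2L\sin^2\vartheta)=\sin(m\vartheta)/(m\sin\vartheta)$ defines a polynomial of degree $(m-1)/2$. It satisfies $p(t)^2\le t_0/t$ on $(0,2L]$ and $p\ge2/\pi$ on $[0,t_0]$. Put
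\[
\phi(x)=\frac1Z\int_x^{2L}(t-x)^{k-1}p(t)^{4k}\,dt,
\]
with $Z$ chosen so that $\phi(0)=1$. The degree is at most $2km$, and the sign conditions follow by differentiation.

Let $\xi$ have density $t^{k-1}p(t)^{4k}/Z$ on $[0,2L]$. Then
\[
P(\xi>7t_0)\le\frac{7^{-k}t_0^k}{kZ}\le\frac{(2/\pi)^{4k}t_0^k}{kZ}\le P(\xi\le t_0),
\]
so $P(\xi\le7k)\ge1/2$. Hence $\phi(1)=E(1-1/\xi)_+^{k-1}\le(1+\mathrm e^{-1/14})/2\le0.97$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{gap}]
Put
\[
Q(S)=\pE\phi(X_S),\qquad\Psi(S)=(1-\kappa(S)/L)_+^k,\qquad f=1-Q\Psi.
\]
By Lemma~\ref{pseudo}, $0\le Q(S)\le1$ when $\kappa(S)\le L$. Thus $f(\emptyset)=0$, $0\le f\le1$, and $f$ is positive on singletons.

Write $\nabla_eQ(S)=Q(S)-Q(S\cup\{e\})$ and $\nabla_U=\prod_{e\in U}\nabla_e$. We must show that $\nabla_U(Q\Psi)(S)\ge0$ when $|U|\le k$ and $U\cap S=\emptyset$. This quantity is zero if $\kappa(S)\ge L$. Otherwise we use the Leibniz rule
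\[
\nabla_U(Q\Psi)(S)=\sum_{W\subset U}\nabla_WQ(S)\,\nabla_{U\setminus W}\Psi(S\cup W).
\]
Let $\phi_l(x)=\sum_i(-1)^i\binom li\phi(x+i)$. For $l\le k$ this polynomial is nonnegative on $[0,L]$, by Lemma~\ref{poly}. Lemma~\ref{pseudo} then gives
\[
\nabla_WQ(S)=\pE\Big[\phi_{|W|}(X_S)\prod_{e\in W}I_e\Big]\ge0.
\]
The second factor is either zero or an alternating difference of order at most $k$ of $x\mapsto(1-x/L)_+^k$, and is nonnegative too. So $f$ is $k$-alternating.

As $X_{B_a}$ is an indicator, $Q(B_a)=1-(1-\phi(1))\pE X_{B_a}=\phi(1)$. This gives $\mu(f)\ge0.03$. Next, let $I_\ell$ be the indicator of the literal $\ell$. Since $1-\phi(X_{A_\ell})=I_\ell-I_\ell\,\phi(X_{A_\ell})$, we have
\[
f(A_\ell)\le\pE I_\ell+k\,\kappa(A_\ell)/L
\]
when $\kappa(A_\ell)\le L$. The bound is trivial otherwise. The average of $\pE I_\ell$ over $\ell$ is $1/q$. For $\ell=(z_v=y)$, the number $\kappa(A_\ell)$ is at most the number of pairs $(a,j)$ with $v_{aj}=v$, whose average is $\Delta q$. Hence $\nu(f)\le2/q$.
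\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Distortions are at least $1$, so we may assume that $r$ is large. By Bertrand's postulate there is a prime $q\ge cr^{1/5}/\log^3(2r)$ for which $|V|\le d$ in Proposition~\ref{gap}. Choose a surjection $\pi:[d]\to V$ and take the Choquet norm of $S\mapsto f(\pi(S))$. It has order $k$. By Lemma~\ref{dual}(i) with $v_e=\one_{\pi^{-1}(e)}$, its distortion is at least $0.03\,q/4$.
\end{proof}

\section{Approximation by $F$-norms}\label{upper}

By Lemma~\ref{dual}(ii), our task is to bound $\mu(f)$ by a multiple of $\nu(f)$ when $\mu\preceq\nu$. The first lemma allows us to discard a small part of $\nu$.

\begin{lemma}\label{delete}
If $\mu\preceq\nu'+\nu''$, then $\mu=\mu'+\mu''$ with $\mu'\preceq2\nu'$ and $|\mu''|\le2|\nu''|$.
\end{lemma}

\begin{proof}
Take a maximal set $T_0$ with $\mu[T_0]\ge2\nu'[T_0]$, and let $\mu''$ be the restriction of $\mu$ to the sets hit by $T_0$. Then $|\mu''|\le\nu'[T_0]+|\nu''|\le|\mu''|/2+|\nu''|$. If $\mu'[T]>2\nu'[T]$ for some $T$, then $T_0\cup T$ contradicts maximality.
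\end{proof}

Say that $g$ \emph{lives on} $W$ if $g(S)=g(S\cap W)$ for all $S$. Its signed measure is then carried by the subsets of $W$. If $g$ is $2$-alternating and lives on $W$, if $\mu\preceq\nu$ and if $s>0$, then
\begin{equation}\label{light}
\mu(g)\le2s\,\nu(g)+2g(V)\,\nu\{A:|A\cap W|>s\}.
\end{equation}
To see this, apply Lemma~\ref{delete} with $\nu''$ the restriction of $\nu$ to $\{|A\cap W|>s\}$, and note that
$\mu'(g)\le\sum_{e\in W}g(\{e\})\mu'[e]\le2\sum_{e\in W}g(\{e\})\nu'[e]\le2s\,\nu(g)$.

Higher orders are exploited by sampling. A \emph{sample of rate $t$} is a list $A_1,A_2,\dots$ of the points of a Poisson process with intensity $t\nu$. We put $H=H(T)=\{j:T\text{ hits }A_j\}$, and $E$ now denotes expectation over the sample. The event $\{H=J\}$ has order $|J|$. The event $\{|H|\ge h\}$ has order $h$, as is seen by splitting it according to the first $h$ elements of $H$. If $h\ge1$ and $f$ is $(h+1)$-alternating, then
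\begin{equation}\label{markov}
E\,\sigma(|H|\ge h)\le t\,\nu(f)/h.
\end{equation}
Indeed, the function
\[
|H|-h\one_{\{|H|\ge h\}}=\sum_{i<h}i\,\one_{\{|H|=i\}}+\sum_j\one_{\{j\in H,\ |H\cap[j-1]|\ge h\}}
\]
has a nonnegative $\sigma$-integral, and $\int|H|\,d\sigma=\sum_jf(A_j)$.

\begin{lemma}\label{prune}
Let $g$ be $(h+1)$-alternating and live on $W$. If $\mu\preceq\nu$ and $s,t>0$, then
\[
\mu(g)\le\Big(\frac{|\mu|t}{h}+2s+2\Big)\nu(g)+\frac{2|W|}{st}\,g(V).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ represent $g$ and take a sample of rate $t$. For $|J|<h$, the function $g_J(S)=\sigma(H=J,\ T\text{ hits }S)$ is $2$-alternating and lives on $W_J=W\setminus\bigcup_{j\notin J}A_j$. Moreover,
\[
\sum_Jg_J\le g\le\sum_Jg_J+\sigma(|H|\ge h).
\]
Apply \eqref{light} to each $g_J$, using
\[
g_J(V)\one_{\{|A\cap W_J|>s\}}\le g_J(A)+\sigma(H=J,\ T\text{ misses }A)\,|A\cap W_J|/s.
\]
This gives $\mu(g)\le|\mu|\,\sigma(|H|\ge h)+(2s+2)\nu(g)+(2/s)\sum_{e\in W}R_e$, where
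\[
R_e=\int_{\{A\ni e\}}\sigma\big(|H|<h,\ T\text{ misses no }A_j\ni e,\ T\text{ misses }A\big)\,d\nu(A).
\]
For fixed $T$, the number of missed sets $A_j\ni e$ is independent of $|H|$. It is Poisson with mean $t\nu\{A\ni e:T\text{ misses }A\}$. Comparing the probabilities of the values $0$ and $1$, we get
\[
t\,ER_e=E\,\sigma\big(|H|<h,\ T\text{ misses exactly one }A_j\ni e\big)\le E\,\sigma(|H|<h)\le g(V).
\]
The first inequality holds because the event is a union of events $\{H=J\}$ with $|J|<h$. Now take expectations and use \eqref{markov}.
\end{proof}

The next lemma replaces $f$ by functions living on small sets.

\begin{lemma}\label{local}
Let $f$ be $2h$-alternating, let $\nu[e]\ge p>0$ for all $e\in V$, and take a sample of rate $t\le1/p$. For $1\le|J|\le h$ put $U_J=\bigcup_{j\in J}A_j$ and $f_J(S)=\sigma(H=J,\ T\text{ hits }S\cap U_J)$. Then each $f_J$ is $(h+1)$-alternating, and
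\[
\sum_Jf_J\le f,\qquad E\sum_J|J|\,f_J(V)\le t\,\nu(f),\qquad f\le\frac{t\,\nu(f)}h+\frac2{tp}\,E\sum_Jf_J.
\]
\end{lemma}

\begin{proof}
If $T$ is required to contain a given point of $A_j$, then the requirement that it hit $A_j$ is redundant, and one order is saved. Suppose that $H=J$ and that $T$ hits $l\ge1$ given subsets of $U_J$. Splitting according to the first point of $T$ in one of these subsets shows that this event has order $|J|+l-1$. So $f_J$ is $(h+1)$-alternating.

Let $U=\bigcup_jA_j$. We have $\sum_Jf_J(S)=\sigma(|H|\le h,\ T\text{ hits }S\cap U)$. By the same saving, $\{|H|>h,\ T\text{ hits }S\cap U\}$ has order $h+1$. This proves the first inequality. The second follows from it, because $f_J(V)=f_J(A_j)$ for $j\in J$.

For the third, let $\Omega_e$ be the event that $e$ is the first point of $T\cap S$. Then
\begin{equation}\label{first}
f(S)\le\sigma(|H|\ge h)+\sum_{e\in S}\sigma(|H|<h,\ \Omega_e).
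\end{equation}
Let $M_e$ be the number of sets $A_j$ containing $e$. For fixed $T\ni e$, the variables $M_e$ and $|H|-M_e$ are independent and Poisson, so
\[
t\,\nu[e]\,P(M_e=0,\ |H|<h)=P(M_e=1,\ |H|\le h).
\]
Integrate this identity over $\Omega_e$ with respect to $\sigma$. Since $\sigma(|H|=i,\ \Omega_e)\ge0$ for $i\le h$, we obtain
\[
E\,\sigma(|H|<h,\ \Omega_e)\le\Big(1+\frac1{tp}\Big)E\big[\one_{\{e\in U\}}\,\sigma(|H|\le h,\ \Omega_e)\big].
\]
Finally, $\sum_{e\in S\cap U}\sigma(|H|\le h,\ \Omega_e)\le\sum_Jf_J(S)$. The difference is the measure of the event that $|H|\le h$ and that $T\cap S\cap U$ has a first point which is preceded by a point of $T\cap(S\setminus U)$. By the saving above, this event has order $h+1$. Combine these bounds with \eqref{first} and \eqref{markov}.
\end{proof}

\begin{lemma}\label{regular}
Let $f$ be $2h$-alternating, $\mu\preceq\nu$ and $|\mu|\le m$, with $m>0$. Suppose that $0<p\le\nu[e]\le2p$ for all $e\in V$, and that $\nu$ is carried by sets of size at most $a$. If $K\ge1$ and $K^3\ge am/(ph)$, then $\mu(f)\le15K\nu(f)$.
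\end{lemma}

\begin{proof}
Put $\tau=hK/m$, so that $a\le K^2p\tau$. Lemma~\ref{local} with $t=\min(\tau,1/p)$ gives
\[
\mu(f)\le K\nu(f)+\frac2{tp}\,E\sum_J\mu(f_J).
\]
Each $f_J$ lives on $U_J$, and $|U_J|\le a|J|$. If $t=\tau$, apply \eqref{light} with $s=Kp\tau$. As $\nu\{|A\cap U_J|>s\}\le2pa|J|/s$, this yields
\[
E\sum_J\mu(f_J)\le(2s+4pa\tau/s)\,\nu(f)\le6Kp\tau\,\nu(f).
\]
If $t=1/p$, apply Lemma~\ref{prune} with parameters $K$ and $\tau$. This yields
\[
E\sum_J\mu(f_J)\le\Big(3K+2+\frac{2a}{Kp\tau}\Big)\nu(f)\le7K\nu(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
The bound $Cr$ was obtained after Lemma~\ref{drop}. Let $N=\norm{(0,\cdot)}$. Rescaling coordinates preserves both alternation and the class of $D$-norms, so we may assume that $N$ equals $1$ on the basis vectors. Then $f(S)=N(\one_S)$ is $k$-alternating on $V=[d]$, with $1\le f\le d$ on nonempty sets. Put
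\[
h=\lfloor k/2\rfloor,\qquad L=\lceil\log_2d\rceil,\qquad K=(4Ld/h)^{1/3}.
\]
Let $\mu\preceq\nu$ be nonzero measures on the nonempty sets. Normalize them so that $|\nu|=1$. Then $\nu(f)\ge1$ and $m:=|\mu|\le1$.

Start with $\nu_0=\nu$ and $W_1=V$. For $i=1,\dots,L$, put $p_i=2^{-i}$ and $a_i=8Ldp_i/m$. Let $\nu_i$ be the restriction of $\nu_{i-1}$ to $\{|A\cap W_i|\le a_i\}$, and let
\[
V_i=\{e\in W_i:\nu_i[e]>p_i\},\qquad W_{i+1}=W_i\setminus V_i.
\]
By induction $\nu_{i-1}[e]\le2p_i$ on $W_i$. Step $i$ therefore removes a mass of at most $2p_id/a_i=m/(4L)$. By Lemma~\ref{delete}, $\mu=\mu'+\mu''$ with $\mu'\preceq2\nu_L$ and $|\mu''|\le m/2$.

Apply Lemma~\ref{regular} on $V_i$ to the images of $\mu'/2$ and $\nu_i$ under $A\mapsto A\cap V_i$. It gives $\int f(B\cap V_i)\,d\mu'(B)\le30K\nu(f)$. The remaining points contribute at most $\sum_{e\in W_{L+1}}\mu'[e]\le2$. By subadditivity,
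\[
\mu'(f)\le(30LK+2)\,\nu(f).
\]
Repeat the argument with $\mu''$ in place of $\mu$. After $L$ rounds the remaining mass is at most $1/d$, and it contributes at most $1$. Hence $\mu(f)\le CL^2K\nu(f)$.

By Lemma~\ref{dual}(ii), there is a coverage function with $f\le g\le CL^2Kf$. Put $\hat f(x)=\int_0^\infty f(\{i:|x_i|>t\})\,dt$, and define $\hat g$ likewise. Then $\hat g$ is a $D$-norm, being a nonnegative combination of the functions $\max_{i\in T}|x_i|$. The triangle inequality gives $N\le\hat f$. The integrand of $\hat f(x)$ is at most $\min(d,N(x)/t)$ and vanishes for $t\ge N(x)$, so $\hat f\le(1+\log d)N$. Thus $N\le\hat g\le CL^3KN$, and Lemma~\ref{drop} completes the proof.
\end{proof}

For $k=2$ the exponent $1/3$ cannot be lowered, by Example~\ref{choquet} and the lower bound for submodular functions recalled in the introduction.

\section{Exchangeable norms}\label{exch}

An exchangeable norm on $\R^d$ has room for about $\log d$ nearly independent scales. For the lower bound we place one point of $V$ at each scale.

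\begin{proof}[Proof of the lower bound in Theorem~\ref{mainex}]
Take $V=[M]$, $f$, $\mu$ and $\nu$ from Proposition~\ref{gap}, and put $b=q^4+1$. For large $r$ we can choose a prime $q\ge cr^{1/5}/\log^4(2r)$ such that $b^{2M}\le d$. For $e\in[M]$, let the random set $\xi_e$ contain each element of $[d]$ independently with probability $b^{-2e}$. Define
\[
y_e(x)=b^e\max_{i\in\xi_e}|x_i|,\qquad\norm{(x_0,x)}=E\norm{(x_0,y(x))}_f,
\]
with $\max\emptyset=0$. This is an exchangeable norm satisfying \eqref{normal}. It is $k$-alternating because $y$ commutes with $\vee$ on nonnegative vectors.

Let $v_e=b^{-e}\one_{[b^{2e}]}$ and $g(S)=\Vert(0,\bigvee_{e\in S}v_e)\Vert$. We have
\[
y_e(v_e)\le1,\qquad Ey_e(v_e)\ge1/2,\qquad Ey_{e'}(v_e)\le b^{-|e-e'|}.
\]
Jensen's inequality and the triangle inequality give
\[
f(S)/2\le g(S)\le f(S)+2|S|/(b-1).
\]
Hence $\mu(g)\ge0.015$ and $\nu(g)\le4/q$. By Lemma~\ref{dual}(i), the distortion is at least $cq$.
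\end{proof}

For the upper bound we construct a generator, as in de Finetti's theorem, from a few statistics of the hypothetical rv $X$. The smaller of two maxima over blocks of size $2^j$ serves as its upper $2^{-j}$-quantile. Using a single block instead would lose a logarithm for the $L^1$-norm.

\begin{proof}[Proof of the upper bound in Theorem~\ref{mainex}]
Let $N=\norm{(0,\cdot)}$, and let $x^*$ be the decreasing rearrangement of $|x|$. Averaging over permutations shows that
\begin{equation}\label{average}
N(\one_{[s]})\,\frac1s\sum_{i\le s}x_i^*\le N(x).
\end{equation}
For $k<10$ a standard dyadic decomposition suffices (compare Patton et al., 2023). If $\xi$ contains each index independently with probability $1/s$, then $x_s^*/2\le E\max_{i\in\xi}|x_i|\le(2/s)\sum_{i\le s}x_i^*$. Multiply by $N(\one_{[s]})$ and sum over the powers of two $s\le d$. We obtain a $D$-norm between $N/2$ and $2(1+\log_2d)N$. From now on let $k\ge10$.

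\smallskip\noindent\emph{Local laws.} To each $v\in[0,\infty)^d$ attach a variable $Y_v$, which stands for $\max_iv_iX_i$. Write $Y_P=Y_{\one_P}$ for $P\subset[d]$, $Y_i=Y_{\{i\}}$, and let $Y_v=0$ for $v=0$. Any $l\le k$ of these variables have a joint law $\Lambda$, namely the exponent measure given by (R) for $u\mapsto N(\bigvee_{j\le l}u_jv_j)$. By uniqueness in (R), these laws are consistent away from the origin. They are unchanged when one permutation is applied to all the $v_j$, and $Y_{av\vee v'}=\max(aY_v,Y_{v'})$ almost everywhere. No joint law of more than $k$ variables is assumed.

\smallskip\noindent\emph{The generator.} Let $n=2^m$ with $4n\le d<8n$. Choose disjoint subsets $P_j,P_j'$ of $[d]\setminus[n]$, of size $2^j$, for $0\le j<m$. Put
\[
M_{-1}=0,\qquad M_j=\min(Y_{P_j},Y_{P_j'})\quad(0\le j<m),\qquad M_m=Y_{[d]}.
\]
Split $\{0,\dots,m\}$ into at most $6r$ intervals $G$ with $2|G|+5\le k$. Each pointwise relation integrated below involves at most $2|G|+5$ of the variables $Y_v$.

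Let $\xi_j$ be independent random sets, containing each element of $[d]$ independently with probability $1-\exp(-2^{-j})$. For $x\ge0$ define
\[
N_G(x)=E\,\Lambda\Big(\max_{j\in G}\ M_j\max_{i\in\xi_j}x_i>1\Big),\qquad N'=\sum_GN_G.
\]
By the description of $\Lambda$ in (R), $N'$ is an exchangeable $D$-norm. Put $\lambda_j=2^{-j}\#\{i:x_iM_j>1\}$ and $\lambda_G=\sum_{j\in G}\lambda_j$. Then $N_G(x)=\int(1-\exp(-\lambda_G))\,d\Lambda$, so
\[
\Phi_G/2\le N_G(x)\le\Phi_G,\qquad\text{where }\Phi_G=\int\min(1,\lambda_G)\,d\Lambda.
\]
Keeping only the $n$ largest entries of $x$ changes an exchangeable norm by a factor of at most $8$. By Lemma~\ref{drop}, it is therefore enough to prove, for $x\ge0$ supported in $[n]$, that
\begin{equation}\label{goal}
\Phi_G\le11N(x)\quad\text{for each }G,\qquad N(x)\le5\sum_G\Phi_G.
\end{equation}
We write $x^{(i)}=(x_1,\dots,x_i,0,\dots,0)$.

\smallskip\noindent\emph{First inequality.} For $P\subset[d]\setminus[i-1]$ of size $s$, the quantity
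\[
g_i(s)=\Lambda(x_iY_P>1,\ Y_{x^{(i-1)}}\le1)=N(x^{(i-1)}\vee x_i\one_P)-N(x^{(i-1)})
\]
does not depend on the choice of $P$. Taking $P=\{i\}$ shows that $\sum_{i\le n}g_i(1)=N(x)$. Inclusion--exclusion and telescoping give
\[
\sum_{j=0}^{m-1}2^{-j}\Lambda(x_iM_j>1,\ Y_x\le1)\le\sum_{j=0}^{m-1}2^{-j}\big(2g_i(2^j)-g_i(2^{j+1})\big)\le2g_i(1).
\]
Summing over $i$, we get $\sum_{j<m}\int_{\{Y_x\le1\}}\lambda_j\,d\Lambda\le2N(x)$. By \eqref{average}, we also have $\int\lambda_m\,d\Lambda=N(\one_{[d]})\sum_ix_i/n\le8N(x)$. Since $\Lambda(Y_x>1)=N(x)$, the first part of \eqref{goal} follows.

\smallskip\noindent\emph{Second inequality.} Let $E_i=\{Y_{x^{(i-1)}}\le1<x_iY_i\}$. Its indicator is the difference of those of $\{Y_{x^{(i)}}>1\}$ and $\{Y_{x^{(i-1)}}>1\}$. By telescoping,
\begin{equation}\label{tele}
\sum_i\Lambda(E_i)=N(x),\qquad\sum_i\Lambda(E_i,\ \lambda_G\ge1)\le\Lambda(\lambda_G\ge1)\le\Phi_G.
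\end{equation}
On $E_i$ we have $M_{-1}<Y_i\le M_m$. Telescoping the numbers $\Lambda(E_i,\ Y_i\le M_{\max G})$ over $G$ gives
\[
\Lambda(E_i)\le\sum_G\Lambda(E_i,\ M_{\min G-1}<Y_i\le M_{\max G}).
\]
For $j\in G$ let $\Omega_{ij}=\{x_iM_j>1,\ \sum_{j'\in G,\,j'\ge j}\lambda_{j'}<1\}$. If $M_{\min G-1}<Y_i\le M_{\max G}$, then $M_{j-1}<Y_i\le M_j$ for some $j\in G$. Therefore
\begin{equation}\label{split}
\Lambda(E_i)\le\sum_G\Big[\Lambda(E_i,\ \lambda_G\ge1)+\sum_{j\in G}\Lambda(\Omega_{ij},\ M_{j-1}<Y_i)\Big].
\end{equation}

The event $\Omega_{i0}$ is empty. For $j\ge1$ put $P=P_{j-1}\cup\{i\}$. Permutations of $P$ fix the vectors defining $\Omega_{ij}$, so $\Lambda(\Omega_{ij},\ Y_a>Y_{P\setminus\{a\}})$ is the same for all $a\in P$. The sum of these numbers is at most $\Lambda(\Omega_{ij})$, as follows by telescoping from
\[
\one_{\{Y_a>Y_{P\setminus\{a\}}\}}\le\one_{\{Y_{P\cap[a]}=Y_P\}}-\one_{\{Y_{P\cap[a-1]}=Y_P\}}.
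\]
Thus $\Lambda(\Omega_{ij},\ Y_{P_{j-1}}<Y_i)\le2^{1-j}\Lambda(\Omega_{ij})$, and the same holds for $P'_{j-1}$. Consequently
\[
\sum_i\sum_{j\in G}\Lambda(\Omega_{ij},\ M_{j-1}<Y_i)
\le4\int\sum_{j\in G}\lambda_j\,\one_{\{\sum_{j'\in G,\,j'\ge j}\lambda_{j'}<1\}}\,d\Lambda\le4\Phi_G.
\]
Summing \eqref{split} over $i$ and using \eqref{tele} gives the second part of \eqref{goal}.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1em}\setlength{\itemindent}{-1em}\setlength{\itemsep}{0pt}}
\item Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N. and Roughgarden, T. (2012). Sketching valuation functions. \emph{Proc.\ SODA}, 1025--1035.
\item Balcan, M.-F. and Harvey, N. J. A. (2011). Learning submodular functions. \emph{Proc.\ STOC}, 793--802.
\item Bhaskara, A., Charikar, M., Guruswami, V., Vijayaraghavan, A. and Zhou, Y. (2012). Polynomial integrality gaps for strong SDP relaxations of Densest $k$-subgraph. \emph{Proc.\ SODA}.
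\item Charikar, M., Makarychev, K. and Makarychev, Y. (2010). Local global tradeoffs in metric embeddings. \emph{SIAM J. Comput.} 39.
\item Chlamt\'a\v{c}, E., Dinitz, M. and Makarychev, Y. (2017). Minimizing the union: tight approximations for small set bipartite vertex expansion. \emph{Proc.\ SODA}. arXiv:1611.07866.
\item Chlamt\'a\v{c}, E., Makarychev, Y. and Vakilian, A. (2023). Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. arXiv:2302.00213.
\item Devanur, N. R., Dughmi, S., Schwartz, R., Sharma, A. and Singh, M. (2013). On the approximation of submodular functions. arXiv:1304.4948.
\item Falk, M. (2019). \emph{Multivariate Extreme Value Theory and D-Norms}. Springer.
\item Falk, M. and Stupfler, G. (2018). On a class of norms generated by nonnegative integrable distributions. arXiv:1808.08200.
\item Goemans, M. X., Harvey, N. J. A., Iwata, S. and Mirrokni, V. (2009). Approximating submodular functions everywhere. \emph{Proc.\ SODA}, 535--544.
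\item Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret.\ Comput.\ Sci.} 259.
\item Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. \emph{Combinatorica} 10.
\item Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer.
\item Molchanov, I. (2008). Convex geometry of max-stable distributions. \emph{Extremes} 11.
\item Patton, K., Russo, M. and Singla, S. (2023). Submodular norms with applications to online facility location and stochastic probing. \emph{Proc.\ APPROX}.
\item Ressel, P. (2013). Homogeneous distributions---and a spectral representation of classical mean values and stable tail dependence functions. \emph{J. Multivariate Anal.} 117.
\item Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{Proc.\ FOCS}.
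\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.
\end{list}}

\end{document}
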